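\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Constant-Gap Sum Capacity and Capacity Region Outer Bounds for the Two-User Memoryless Perturbative Fiber Optical Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the memoryless two-user interference channel given by the first-order perturbative model of cross-phase modulation. For all average powers and all complex coefficients, we determine its sum capacity in closed form to within an absolute constant. We determine the whole capacity region to within a constant when both nonlinear phase shifts are bounded away from zero, and to within a $\log\log\mathrm{SNR}$ term in general. For $K$ users of equal power, in the finite-memory two-pulse collision model with nonnegative coefficients and interference at every receiver, we find the exact pre-log region.
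\end{abstract}

\section{Introduction}
The users of a wavelength division multiplexing (WDM) system share one fiber, and through the Kerr effect the intensity of each user modulates the signals of the others. This cross-phase modulation (XPM) couples their rates. When every wavelength has its own encoder and decoder, the system is an \emph{interference channel}, and its limits are described by a capacity region.

Much of the literature follows one user and fixes a behavior for the rest, see Agrell and Karlsson~\cite{AK} and Secondini and Forestieri~\cite{SF}. Among multi-user studies, Taghavi \emph{et al.}~\cite{TPS} allowed joint detection. Ghozlan and Kramer~\cite{GK} obtained full pre-logs by interference focusing, in a model where XPM is a pure phase rotation.

For the regular perturbative model, Ramachandran \emph{et al.}~\cite{RBLA} proposed a two-user outer bound consisting of two individual bounds and a sum-rate bound. Ramachandran \emph{et al.}~\cite{RLBA} later treated $K$ users with memory under peak power constraints, and Ramachandran~\cite{R26} considered average power constraints. The outer bounds in~\cite{RLBA,R26} constrain each rate separately. The inner bounds time-share among points at which all users but one keep a constant amplitude. At high signal-to-noise ratio (SNR), the gap between these inner and outer bounds grows in proportion to $\log\mathrm{SNR}$, already for two users.

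In this paper, we close this gap. For the memoryless channel of~\cite{RBLA}, Theorem~\ref{thm:main} gives individual and sum-rate bounds, each tight to within an absolute constant for every choice of parameters. Theorem~\ref{thm:region} gives the entire region to within a doubly logarithmic term. For the $K$-user model of~\cite{RLBA,R26}, with equal powers and interference at every receiver, Theorem~\ref{thm:K} gives the pre-log region. If all users interfere with one another, the largest common rate is three quarters of the single-user capacity to first order, for any $K\ge2$ and any finite memory.

Our two-user results follow the constant-gap approach of Etkin, Tse and Wang~\cite{ETW}. We use the Han--Kobayashi scheme~\cite{HK,CMGE}, the genie of Telatar and Tse~\cite{TT}, and auxiliary output densities as in Lapidoth and Moser~\cite{LM}. The gap result of~\cite{TT} does not cover this channel, because the accuracy with which a receiver sees the interference depends on its own user's amplitude. The $K$-user scheme combines monomial constellations from interference alignment~\cite{CJ,MGMK} with a random-parameter argument of the kind used in Marstrand's projection theorem~\cite{Mar}.

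\section{Channel Model}
Logarithms are to base $2$, and $\{k,l\}=\{1,2\}$ whenever there are two users. The channel of~\cite[Theorem~1]{RBLA} is
\begin{equation}\label{eq:ch}
Y_k=(1+g_k|X_l|^2)X_k+N_k,\qquad k=1,2,
\end{equation}
with $g_1,g_2\in\mathbb{C}$ and the constraints $\frac1n\sum_{i=1}^n\E|X_k[i]|^2\le P_k$, where $P_k>0$. The noises are independent, white and circularly symmetric Gaussian. We normalize their variance from $2\sigma^2$ to $1$. Thus $P_k$ is the physical power divided by $2\sigma^2$, and $g_k$ is the physical coefficient multiplied by $2\sigma^2$.

The messages are independent and uniform, and receiver $k$ decodes message $k$ from $Y_k^n$ alone. The capacity region $\mathcal{C}$ is the closure of the set of rate pairs attainable with vanishing average error probability. We write $C_{\rm sum}$ for the largest value of $R_1+R_2$ on $\mathcal C$.

We also consider the $K$-user model with memory of~\cite{RLBA,R26}, which retains the two-pulse collision terms. In physical units it reads
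\begin{equation}\label{eq:chK}
Y_k[i]=\Big(1+\jmath\sum_{w\ne k}\sum_{m=-M}^{M}g_{k,w}^m|X_w[i-m]|^2\Big)X_k[i]+N_k[i],
\end{equation}
where $g_{k,w}^m\ge0$, the noise variance is $2\sigma^2$, and inputs vanish outside $[1:n]$. Users $k$ and $w$ are \emph{linked} if $g_{k,w}^m>0$ or $g_{w,k}^m>0$ for some $m$.

\section{Capacity Region Outer Bounds}
For a pair of powers $p=(p_1,p_2)$ in \eqref{eq:ch}, define
\begin{gather*}
\kappa_k=|g_k|p_l,\qquad \sS_k=p_k(1+\kappa_k)^2,\qquad \sI_k=p_k\kappa_k^2,\qquad \Delta_k=2|\mathrm{Re}\,g_k|\,p_l+\kappa_k^2,\\
\sD_k=1+\sS_k,\qquad \sB_k=\max\Big\{\sqrt{\sD_k},\ \frac{\sD_k}{\sqrt{1+\sI_l}}\Big\},\qquad \sC_k=\max\{\sB_k,\ p_k\Delta_k\}.
\end{gather*}
Let $b_k,c_k,d_k$ be the logarithms of $\sB_k,\sC_k,\sD_k$. \emph{When no argument is shown, these quantities are evaluated at $p=P=(P_1,P_2)$.}

Here $\kappa_k$ is the nonlinear phase shift, while $\sS_k$ and $\sI_k$ are the signal- and interference-to-noise ratios at receiver $k$. The rate $b_k$ accounts for the phase of user $k$ and for the part of its intensity that receiver $l$ cannot resolve. The term $p_k\Delta_k$ measures the radial spread that the interference adds at receiver $k$. Since $\sI_l\le\sS_l$ and $p_k\Delta_k\le\sS_k$, we have for every $p$
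\begin{equation}\label{eq:order}
0\le b_k\le c_k\le d_k\le b_1+b_2 .
\end{equation}
With the convention $1/0=\infty$, put
\begin{align}
\Pi&=\min\Big\{P_1P_2,\ \frac{\sqrt{P_1}}{|g_1|},\ \frac{\sqrt{P_2}}{|g_2|},\ |g_1g_2|^{-2/3}\Big\},\notag\\
U_{\rm sum}&=\max\big\{\min\{d_1+b_2,\ d_2+b_1,\ c_1+c_2\},\ \log\Pi\big\}.\label{eq:Usum}
\end{align}
For sets of rate pairs, $\mathcal A\subseteq_{(\delta_1,\delta_2)}\mathcal B$ means that $((R_1-\delta_1)^+,(R_2-\delta_2)^+)\in\mathcal B$ for all $(R_1,R_2)\in\mathcal A$. A scalar subscript applies to both users.

\begin{theorem}\label{thm:main}
There is an absolute constant $\Gamma$ such that the following hold for the channel \eqref{eq:ch}, for all $P_1,P_2>0$ and $g_1,g_2\in\mathbb C$.

(a) Every $(R_1,R_2)\in\mathcal C$ satisfies
\[
R_1\le d_1+\Gamma,\qquad R_2\le d_2+\Gamma,\qquad R_1+R_2\le U_{\rm sum}+\Gamma .
\]
Conversely, $\max_{\mathcal C}R_k\ge d_k-\Gamma$ and $C_{\rm sum}\ge U_{\rm sum}-\Gamma$.

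(b) Let $\mathcal O$ be the set of nonnegative pairs with $R_k\le d_k$ and $R_1+R_2\le\min\{d_1+b_2,d_2+b_1\}$. Then $\mathcal C\subseteq_\Gamma\mathcal O$. If $\kappa=\min\{\kappa_1,\kappa_2\}>0$, then also $\mathcal O\subseteq_{\Gamma+2\log(1+1/\kappa)}\mathcal C$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

For small $\kappa$, the users may gain by lowering their powers, and further constraints appear. For a vector $v=(b_k,c_k,d_k)_{k=1,2}$, let $\mathcal P(v)$ be the set of nonnegative pairs satisfying the seven inequalities
\begin{equation}\label{eq:poly}
R_k\le d_k,\qquad R_1+R_2\le d_l+b_k,\qquad R_1+R_2\le c_1+c_2,\qquad 2R_k+R_l\le d_k+b_k+c_l .
\end{equation}
Let $v(p)$ be this vector evaluated at the powers $p$. Let $\mathcal V$ be the convex hull of $\{v(p):0\le p_k\le P_k\}$, and put $\mathcal R=\bigcup_{v\in\mathcal V}\mathcal P(v)$.

\begin{theorem}\label{thm:region}
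There is an absolute constant $\Gamma$ such that, for the channel \eqref{eq:ch} and all $P_1,P_2>0$, $g_1,g_2\in\mathbb C$,
\[
\mathcal R\subseteq_\Gamma\mathcal C\qquad\text{and}\qquad\mathcal C\subseteq_{(\delta_1,\delta_2)}\mathcal R,\qquad \delta_k=\Gamma+\log\big(1+\log(1+\sS_k)\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The next result covers both vanishing noise at fixed power and growing power at fixed noise.

\begin{theorem}\label{thm:K}
In the channel \eqref{eq:chK}, fix $K\ge2$, $M$ and the nonnegative coefficients, and assume that every receiver has at least one positive coefficient. Fix $P_0>0$. Let all users have the same average or peak power constraint $P\ge P_0$, and put $\sS=P^3/(2\sigma^2)$. As $\sS\to\infty$, the capacity region divided by $\log\sS$ converges to
\[
\mathcal D=\big\{r\in[0,1]^K:\ r_k+r_w\le\tfrac32\ \text{ for all linked }k,w\big\}.
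\]
The outer bounds hold in the form $R_k\le\log\sS+O(1)$ and $R_k+R_w\le\frac32\log\sS+O(1)$, with constants depending only on the fixed data. If all pairs are linked, the sum capacity is $(\frac{3K}4+o(1))\log\sS$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\begin{remark}
The individual bounds in~\cite{RBLA} are $U_k=\log(1+(1+2P_l\,\mathrm{Re}\,g_k+2|g_k|^2P_l^2)P_k)$, which equal $d_k+O(1)$. The sum-rate bound there is at least $2\log\frac{2^{U_1}+2^{U_2}}2\ge U_1+U_2$, so it is never active. The main gain in Theorem~\ref{thm:main} is therefore the bound on $R_1+R_2$.

The derivation of $U_1$ uses $\E|X_2|^4=2P_2^2$, which the power constraint does not imply, and $R_1\le U_1$ can fail. Let both users transmit during the same fraction $\tau$ of the time, user $2$ sending the constant $\sqrt{P_2/\tau}$. This achieves $R_1=\tau\log(1+\frac{P_1}{\tau}|1+g_1P_2/\tau|^2)$. Fix $P_2$ and $g_1\ne0$, take $\tau=P_1^{1/3}$ and let $P_1\to0$. The rate is then of order $P_1^{1/3}$, whereas $U_1=O(P_1)$. The same example applies to the finite-SNR formula in~\cite[Proposition~1]{R26}. We use neither statement.
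\end{remark}

\section{Numerical Results}
Consider $P_1=P_2=|g|^{-x}$ and $g_1=g_2=g$ purely imaginary, with $0<|g|<1$ and $x\ge0$. Up to $O(1)$ bits, and in units of $\log(1/|g|)$, we have for $\frac23\le x\le1$
\[
d_k=x,\qquad b_k=1-\tfrac x2,\qquad c_k=\max\{1-\tfrac x2,\ 3x-2\},\qquad \log\Pi=\tfrac43 .
\]
For $x\le\frac23$ we have $b_k=c_k=d_k=x$, and for $x\ge1$ we have $c_k=d_k=2b_k=3x-2$. Substituting in \eqref{eq:Usum} gives Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Sum rates in units of $\log(1/|g|)$, up to $O(1)$ bits}\label{tab}
\begin{tabular}{lccccc}
\toprule
Range of $x$ & $[0,\frac23]$ & $[\frac23,\frac89]$ & $[\frac89,\frac{10}{11}]$ & $[\frac{10}{11},1]$ & $[1,\infty)$\\
\midrule
$C_{\rm sum}$ (Theorem~\ref{thm:main}) & $2x$ & $\frac43$ & $6x-4$ & $1+\frac x2$ & $\frac92x-3$\\[2pt]
Bounds of~\cite{RBLA,R26} & $2x$ & $2x$ & $2x$ & $2x$ & $6x-4$\\
\bottomrule
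\end{tabular}
\end{table}

The sum capacity has a plateau. At power $|g|^{-2/3}$ the interference reaches the noise level, which is the usual nonlinear Shannon limit. From there up to power $|g|^{-8/9}$, no coding scheme gains more than a constant number of bits. Beyond that power the sum capacity grows again.

For fixed nonzero $g_1,g_2$ and $P_1=P_2=P\to\infty$, Theorem~\ref{thm:main}(b) shows that $\mathcal C$ stays within a bounded distance of the pentagon $R_k\le3\log P$, $R_1+R_2\le\frac92\log P$. The earlier outer bounds allow a sum rate of $6\log P$.

For $K$ fully linked users, the outer bounds of~\cite{RLBA,R26} give a sum pre-log of $K$ in units of $\log\sS$. A scheme in which all users but one have constant amplitude gives at most $(K+1)/2$, since a ring has pre-log $\frac12$. The true value $3K/4$ lies strictly between the two for $K\ge3$.

\section{Conclusions}
We determined the sum capacity of the memoryless two-user perturbative channel to within a constant, and its capacity region to within a doubly logarithmic term. We also found the pre-log region of the $K$-user model \eqref{eq:chK} under the assumptions of Theorem~\ref{thm:K}. We have not evaluated or optimized $\Gamma$, and we do not know whether the doubly logarithmic term is needed.

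All results concern the perturbative models. These do not conserve energy and describe a physical fiber only for small nonlinear phase shifts. The plateau and the low-noise limit at small fixed power lie in that range, while the high-power limit does not. The model with all dispersive cross terms remains open.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}
In this appendix and the next, $O(1)$ denotes an absolute constant, and $h_0=\log\pi e$.

\subsection{A single-letter outer bound}
Take a code of length $n$. By Fano's inequality, $n(R_k-\epsilon_n)\le I(X_k^n;Y_k^n)$ with $\epsilon_n\to0$. Let $\tilde X_l^n$ and $\tilde N_l^n$ be copies of $X_l^n$ and $N_l^n$, independent of each other and of everything else. Define the genie signal
\[
V_k[i]=\big(\tilde X_l[i],\ (1+g_l|X_k[i]|^2)\tilde X_l[i]+\tilde N_l[i]\big).
\]
Let $T_k=I(X_l^n;Y_k^n|X_k^n)\ge0$. Then $h(Y_k^n|X_k^n)=nh_0+T_k$. Also $I(X_k^n;V_k^n)=T_l$, because $(X_k^n,V_k^n)$ and $(X_k^n,X_l^n,Y_l^n)$ have the same law.

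Let $Q$ be uniform on $[1:n]$, write $X_k=X_k[Q]$ and so on, and put
\[
d_k'=h(Y_k)-h_0,\qquad b_k'=h(Y_k|X_l,Y_l)-h_0,\qquad c_k'=h(Y_k|V_k)-h_0 .
\]
We give receiver $k$ nothing, $(X_l^n,Y_l^n)$, or $V_k^n$. Since conditioning does not increase entropy,
\begin{align*}
I(X_k^n;Y_k^n)&=h(Y_k^n)-nh_0-T_k\le nd_k'-T_k,\\
I(X_k^n;Y_k^n)&\le T_l+h(Y_k^n|X_l^n,Y_l^n)-nh_0\le nb_k'+T_l,\\
I(X_k^n;Y_k^n)&\le T_l+h(Y_k^n|V_k^n)-h(Y_k^n|X_k^n)\le nc_k'+T_l-T_k .
\end{align*}
The last line uses that $V_k^n$ and $Y_k^n$ are independent given $X_k^n$. Adding these bounds so that the $T$'s cancel, we find that
\begin{equation}\label{eq:single}
(R_1-\epsilon_n,R_2-\epsilon_n)\ \text{ satisfies \eqref{eq:poly} with }(b_k',c_k',d_k')\text{ in place of }(b_k,c_k,d_k).
\end{equation}
We fix $n$ with $\epsilon_n\le1$ and bound the primed quantities.

\subsection{An entropy lemma}
Let $\psi(r,m)=\sqrt{rm}\,(1+r/m)$. A \emph{guess} $(z,m)$ of $|Y|^2$ consists of a real center $z$ and a scale $m>0$, both functions of the side information $V$. A guess may be unavailable for some values of $V$. It is then left out of the minima below.

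\begin{lemma}\label{lem}
Let $Y$ be complex, let $(z_\nu,m_\nu)$ be at most five guesses, and put $r_\nu=\big||Y|^2-z_\nu\big|$.

(i) $h(Y|V)\le\E\log\min_\nu\psi(r_\nu,m_\nu)+O(1)$.

(ii) $h(Y|V)\le\Omega+\log(1+\Omega)+O(1)$, where $\Omega=\E\log(1+\min_\nu r_\nu)$.
\end{lemma}
\begin{proof}
If $f(\cdot|V)\ge0$ has integral at most $1$ over $\mathbb R$, then $f(|y|^2|V)/\pi$ has integral at most $1$ over $\mathbb C$. Hence $h(Y|V)\le\log\pi-\E\log f(|Y|^2|V)$. For (i), take for $f(t|V)$ one fifth of the sum of the probability densities $1/(2\pi\psi(|t-z_\nu|,m_\nu))$. For (ii), use instead the densities $\frac\theta2(1+|t-z_\nu|)^{-1-\theta}$ with $\theta=1/(1+\Omega)$.
\end{proof}

Write $A_k=|X_k|^2$, $\tilde A_k=|\tilde X_k|^2$ and $A=(A_1,A_2)$. Put
\[
\Lambda=2\prod_{k=1}^2(1+A_k/P_k)(1+\tilde A_k/P_k)(1+|N_k|)(1+|\tilde N_k|).
\]
Jensen's inequality and the power constraints give $\E\log\Lambda\le9$. We write $u\lesssim u'$ if $u\le\Lambda^{O(1)}u'$. This implies $\E\log u\le\E\log u'+O(1)$. For example, $A_k\lesssim P_k$. We shall use repeatedly that
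\begin{equation}\label{eq:psi}
r\lesssim\rho\lesssim m\quad\Longrightarrow\quad\psi(r,m)\lesssim\sqrt{\rho m}.
\end{equation}

Let $G_k=|1+g_kA_l|^2$. Then $G_k\le(1+\kappa_k(A))^2\lesssim(1+\kappa_k)^2$ and $|G_k-1|\le\Delta_k(A)\lesssim\Delta_k$. Expanding $|Y_k|^2$ gives
\begin{equation}\label{eq:basic}
\big||Y_k|^2-G_kA_k\big|\lesssim\sqrt{\sD_k(A)},\qquad |Y_k|^2\lesssim\sD_k(A)\lesssim1+\sS_kA_k/P_k\lesssim\sD_k .
\end{equation}
From $(X_l,Y_l)$ we form the estimate $\hat A_k=\mathrm{Re}[(Y_l-X_l)/(g_lX_l)]$. The same formula applied to $V_k$ gives an estimate $\check A_k$. They satisfy
\begin{equation}\label{eq:est}
|\hat A_k-A_k|\lesssim\eps_k:=\frac1{|g_l|\sqrt{A_l}},\qquad|\check A_k-A_k|\lesssim\tilde\eps_k:=\frac1{|g_l|\sqrt{\tilde A_l}} .
\end{equation}
When $\eps_k$ or $\tilde\eps_k$ is infinite, the guesses that involve it or the corresponding estimate are unavailable.

\subsection{The bounds $d_k$ and $d_l+b_k$}
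Let $t=A_l/P_l$. The guess $(0,\sD_l)$, together with \eqref{eq:psi} and \eqref{eq:basic}, gives
\begin{equation}\label{eq:d}
d_l'\le\E\log\sqrt{\sD_l(1+\sS_lt)}+O(1)\le d_l+O(1).
\end{equation}
For $b_k'$ we use the guesses $(0,\sD_k)$ and $(G_k\hat A_k,\ \sqrt{\sD_k}+(1+\kappa_k)^2\eps_k)$. By \eqref{eq:basic} and \eqref{eq:est}, each has an error $\lesssim$ its scale. Since $(1+\kappa_k)^2\eps_k=\sS_k/\sqrt{\sI_lt}$, we obtain $d_l'+b_k'\le\E\log F+O(1)$, where
\[
F=\sqrt{\sD_l(1+\sS_lt)}\ \min\Big\{\sD_k,\ \sqrt{\sD_k}+\frac{\sS_k}{\sqrt{\sI_lt}}\Big\}.
\]
If $\sS_lt\le1$, then $F\le\sqrt{2\sD_l}\,\sD_k\le\sqrt2\,\sD_l\sB_k$, because $1+\sI_l\le\sD_l$. If $\sS_lt>1$, then $1+\sS_lt\le2\sD_lt$. As $t\lesssim1$, this gives $F\lesssim\sD_l\min\{\sD_k,\sqrt{\sD_k}+\sD_k/\sqrt{\sI_l}\}\lesssim\sD_l\sB_k$. By \eqref{eq:single},
\begin{equation}\label{eq:db}
R_k\le d_k+O(1),\qquad R_1+R_2\le d_l+b_k+O(1).
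\end{equation}

\subsection{The third sum-rate bound}
We now prove that
\begin{equation}\label{eq:cc}
R_1+R_2\le\max\{c_1+c_2,\ \log\Pi\}+O(1).
\end{equation}
Since $\sC_k\ge\max\{1,\sI_k\}$ and $\sS_k=\sI_k(1+1/\kappa_k)^2$, we have for $\kappa_k>0$
\begin{equation}\label{eq:dc}
d_k-c_k\le1+2\log(1+1/\kappa_k).
\end{equation}
If $\kappa_k>1$ or $\sI_l\le1$ for some $k$, then $c_k\ge d_k-3$, and \eqref{eq:cc} follows from \eqref{eq:db}. Assume therefore that $\kappa_1,\kappa_2\le1$ and $\sI_1,\sI_2>1$. Then $P_k>1$, $\Delta_k>0$ and $\sS_k\le4P_k$. By \eqref{eq:basic} and \eqref{eq:est},
\[
|Y_k|^2\lesssim1+A_k,\qquad\big||Y_k|^2-\check A_k\big|\lesssim1+\sqrt{A_k}+A_k\Delta_k+\tilde\eps_k .
\]
Given $V_k$, we use the five guesses
\[
(0,1),\quad(0,P_k),\quad(0,\tilde\eps_k),\quad\big(\check A_k,\ 1+\tilde\eps_k+|\check A_k|^{1/2}\big),\quad(\check A_k,\ P_k\Delta_k).
\]
Let $\Psi_k$ be the minimum in Lemma~\ref{lem}(i). If $A_k\le1$, the first guess gives $\Psi_k\lesssim1$. If $A_k>1$, the second gives $\Psi_k\lesssim\sqrt{A_kP_k}$. When moreover $\tilde\eps_k<\infty$, one of the following cases applies.
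\begin{itemize}
\item If $A_k\le\tilde\eps_k$, the third guess gives $\Psi_k\lesssim\sqrt{A_k\tilde\eps_k}$.
\item If $A_k>\tilde\eps_k$ and $A_k\Delta_k\le\tilde\eps_k+\sqrt{A_k}$, we use the fourth guess. Its scale $m$ satisfies $\tilde\eps_k+\sqrt{A_k}\lesssim m\lesssim\tilde\eps_k+\sqrt{A_k}$, because $\big||\check A_k|^{1/2}-\sqrt{A_k}\big|\lesssim\sqrt{\tilde\eps_k}\le1+\tilde\eps_k$. Hence $\Psi_k\lesssim\tilde\eps_k+\sqrt{A_k}$.
\item Otherwise the fifth guess has error $\lesssim A_k\Delta_k$, and $\Psi_k\lesssim\Delta_k\sqrt{A_kP_k}$.
\end{itemize}
Put $\sE_k=\sqrt{P_k}+P_k\Delta_k\le2\sC_k$ and $\mu_k(a,\eps)=\min\{\eps,\sqrt{a\eps},\sqrt{aP_k}\}$. The cases combine to $\Psi_k\lesssim F_k(A_k,\tilde\eps_k)$, where
\[
F_k(a,\eps)=\begin{cases}1,&a\le1,\\ \mu_k(a,\eps)+\sE_k\sqrt{a/P_k},&a>1.\end{cases}
\]
Given $Q$, the variables $A_k,A_l,\tilde A_l$ are independent, and the last two have the same law. So $(A_k,\tilde\eps_k)$ and $(A_k,\eps_k)$ have the same law. Therefore
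\[
c_1'+c_2'\le\E\log(F_1F_2)+O(1),
\]
where $F_k$, and $\mu_k$ below, are now evaluated at $(A_k,\eps_k)$.

We bound this product pointwise. We always have $F_l\lesssim\sD_l$. If $A_k\le1$ for some $k$, then $F_1F_2\lesssim\sD_l\le\sC_1\sC_2$ by \eqref{eq:order}. Otherwise we expand the product into four terms. The term containing $\sE_1\sE_2$ is $\lesssim\sC_1\sC_2$. Each cross term satisfies
\[
\sE_k\sqrt{A_k/P_k}\ \mu_l\le\sE_k\sqrt{A_k/P_k}\ \eps_l=\frac{\sE_kP_l}{\sqrt{\sI_k}}\lesssim\sC_k\sB_l\le\sC_1\sC_2 .
\]
For the last term, note that $\mu_k\le\eps_k^{1/3}(A_k\eps_k)^{1/3}$. Thus
\[
\mu_1\mu_2\lesssim P_1P_2,\qquad\mu_1\mu_2\le\sqrt{A_kP_k}\,\eps_l=\frac{\sqrt{P_k}}{|g_k|},\qquad\mu_1\mu_2\le(A_1\eps_1^2A_2\eps_2^2)^{1/3}=|g_1g_2|^{-2/3}.
\]
Hence $\mu_1\mu_2\lesssim\Pi$, and \eqref{eq:cc} follows from \eqref{eq:single}. Together, \eqref{eq:db} and \eqref{eq:cc} give the outer bounds in (a).

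\subsection{An inner bound}
\begin{lemma}\label{lem:in}
$\mathcal R\subseteq_{O(1)}\mathcal C$.
\end{lemma}
\begin{proof}
For any distribution $p(q)p(u_1,x_1|q)p(u_2,x_2|q)$, the Han--Kobayashi region in its compact form~\cite{CMGE},~\cite[Theorem~6.4]{EK} contains $\mathcal P(\hat v)$, where
\[
\hat b_k=I(X_k;Y_k|U_1,U_2,Q),\quad\hat c_k=I(X_k,U_l;Y_k|U_k,Q),\quad\hat d_k=I(X_k;Y_k|U_l,Q).
\]
This holds for Gaussian noise and bounded inputs by the usual quantization argument.

It suffices to find, for each $p$, inputs with $|X_k|^2\le p_k$ and $\hat v\ge v(p)-O(1)$ in every coordinate. Indeed, time sharing through $Q$ then gives $\hat v\ge v-\Gamma_0$ for any $v\in\mathcal V$, with $\Gamma_0$ absolute. If $R\in\mathcal P(v)$ is replaced by $(R-3\Gamma_0)^+$, each left side in \eqref{eq:poly} either vanishes or falls by at least $3\Gamma_0$. So the new pair lies in $\mathcal P(\hat v)$.

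For the rest of this proof, all quantities are evaluated at $p$. Let $\mathcal I_l=[p_l/16,p_l/8]$ if $\kappa_k\le4$, and $\mathcal I_l=[p_l/2,p_l]$ otherwise. In both cases
\[
|1+g_ka|\ge(1+\kappa_k)/10\qquad\text{for }a\in\mathcal I_l .
\]
Let $X_l$ have intensity $A_l$ uniform on $\mathcal I_l$ and an independent uniform phase. Split $\mathcal I_l$ into $L_l=\lceil\sqrt{1+\sI_k}\rceil$ equal cells, and let $U_l$ be the cell containing $A_l$. Given $(X_k,U_l)$, the variance of $Y_k$ is at most $1+\sI_k/L_l^2\le2$. Hence $h(Y_k|X_k,U_l)\le h_0+1$, and
\[
\hat d_k\ge h(Y_k|X_l)-O(1),\qquad\hat b_k\ge h(Y_k|U_k,X_l)-O(1),\qquad\hat c_k\ge h(Y_k|U_k)-O(1).
\]
All three entropies are at least $h_0$, and we may assume $p_k>0$.

Given $X_l$, the noiseless output is uniform on an annulus of area at least $\pi\sS_k/1600$. Conditioning also on $U_k$ divides the area by $L_k$. Thus $\hat d_k\ge d_k-O(1)$ and $\hat b_k\ge d_k-\frac12\log(1+\sI_l)-O(1)$.

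Given $(A_k,X_l)$, the noiseless output is uniform on a circle of radius $r\ge\sqrt{\sS_k}/40$. A point of this circle at angle $\theta\in[-\pi,\pi]$ from $y$ is at distance at least $r|\theta|/\pi$ from $y$. So the output density is at most $\frac1{2\pi^2}\int_{\mathbb R}e^{-r^2\theta^2/\pi^2}d\theta\le1/r$. This gives $h(Y_k|U_k,X_l)\ge d_k/2-O(1)$. Hence both $\hat b_k$ and $\hat c_k$ are at least $b_k-O(1)$.

It remains to show that $\hat c_k\ge\log(p_k\Delta_k)-O(1)$ when $\Delta_k>0$. Let $\phi(a)=|1+g_ka|^2$. By circular symmetry, and because $\phi$ is at most two-to-one,
\begin{align*}
h(Y_k|U_k)\ge h(Y_k-N_k|A_k)&=\log\pi+\E\log A_k+h(\phi(A_l))\\
&\ge\log(p_kp_l)+\E\log|\phi'(A_l)|-O(1).
\end{align*}
The function $\phi'(a)=2\,\mathrm{Re}\,g_k+2|g_k|^2a$ is affine. Let $m$ be its largest modulus on $\mathcal I_l$. Then $\Pr(|\phi'(A_l)|\le tm)\le4t$ for $t>0$, so $\E\log|\phi'(A_l)|\ge\log m-O(1)$. Moreover $m\ge|g_k|^2p_l/16$ and $2|\mathrm{Re}\,g_k|\le m+2|g_k|^2p_l$. Hence $\Delta_k\le49\,p_lm$, which completes the proof.
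\end{proof}

\subsection{Tightness}
By \eqref{eq:order}, which extends to $\mathcal V$ by linearity,
\begin{equation}\label{eq:axes}
(d_1,0)\ \text{and}\ (0,d_2)\ \text{belong to }\mathcal P(v)\ \text{for every }v=(b_k,c_k,d_k)_{k=1,2}\in\mathcal V .
\end{equation}
With Lemma~\ref{lem:in}, this proves the tightness of the individual bounds.

Let $\Sigma=\min\{d_1+b_2,d_2+b_1,c_1+c_2\}$ and $u_k=\min\{d_k,\ d_k+b_k+c_l-\Sigma\}\ge0$. We have $u_1+u_2\ge\Sigma$, because
\[
d_1+d_2\ge\Sigma,\qquad d_k+(d_l+b_l+c_k)\ge2\Sigma,\qquad(d_1+b_1+c_2)+(d_2+b_2+c_1)\ge3\Sigma .
\]
Any pair with $0\le R_k\le u_k$ and $R_1+R_2=\Sigma$ lies in $\mathcal P(v(P))$. Thus $C_{\rm sum}\ge\Sigma-O(1)$.

Next take $p_1=\max\{\Pi/P_2,\ |g_1|^2\Pi^2\}$ and $p_2=\Pi/p_1$. The definition of $\Pi$ gives $p_k\le P_k$, as well as
\[
\sI_1(p)=|g_1|^2\Pi^2/p_1\le1,\qquad\sI_2(p)=\max\{|g_2|^2\Pi^2/P_2,\ |g_1g_2|^2\Pi^3\}\le1 .
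\]
So $b_k(p)\ge\log p_k-\frac12$. Since $(b_1(p),b_2(p))\in\mathcal P(v(p))$, we get $C_{\rm sum}\ge\log\Pi-O(1)$. This proves (a).

The first inclusion in (b) follows from \eqref{eq:db}, since $(d_1,0)$ and $(0,d_2)$ lie in $\mathcal O$. For the second, let $R\in\mathcal O$ and $\zeta=1+2\log(1+1/\kappa)$. By \eqref{eq:dc},
\[
R_1+R_2\le d_1+b_2\le c_1+c_2+\zeta,\qquad2R_k+R_l\le d_k+d_l+b_k\le d_k+b_k+c_l+\zeta .
\]
Hence $(R-\zeta)^+\in\mathcal P(v(P))$, and Lemma~\ref{lem:in} applies.\hfill$\square$

\section{Proof of Theorem~\ref{thm:region}}\label{app:B}
The first inclusion is Lemma~\ref{lem:in}. For the second, we keep the notation of Appendix~\ref{app:A} and apply Lemma~\ref{lem}(ii). The center $0$ is always among our guesses, so $\Omega\le d_k+O(1)$ by \eqref{eq:basic}. Put $\ell_k=\log(1+d_k)$.

The center $0$ alone gives $d_k'\le\E\,d_k(A)+\ell_k+O(1)$.

For $b_k'$ we use the centers $0$ and $G_k\hat A_k$. Then
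\[
1+\min_\nu r_\nu\lesssim\min\big\{\sD_k(A),\ \sqrt{\sD_k(A)}+G_k\eps_k\big\}\lesssim\sB_k(A).
\]
In the last step we use the first entry if $\sI_l(A)\le1$. Otherwise we use the second, with $G_k\eps_k\le\sS_k(A)/\sqrt{\sI_l(A)}$. Hence $b_k'\le\E\,b_k(A)+\ell_k+O(1)$.

For $c_k'$ we use the centers $0$ and $\check A_k$. With $A_k$ held fixed, define
\[
f(A_l)=\max\big\{\sqrt{\sD_k(A)},\ A_k\Delta_k(A)\big\},\qquad u(\tilde A_l)=\min\{A_k,\tilde\eps_k\}.
\]
By \eqref{eq:basic} and \eqref{eq:est}, $1+\min_\nu r_\nu\lesssim\max\{f(A_l),u(\tilde A_l)\}$. Write $\Phi(a,a')=\log\max\{f(a),u(a')\}$. The function $f$ is nondecreasing and $u$ is nonincreasing. So, for $a\le a'$, the value $\Phi(a',a)$ equals the larger of $\Phi(a,a)$ and $\Phi(a',a')$, while $\Phi(a,a')$ is at most the smaller. Thus
\[
\Phi(a,a')+\Phi(a',a)\le\Phi(a,a)+\Phi(a',a').
\]
Given $(Q,A_k)$, the variables $A_l$ and $\tilde A_l$ are independent and identically distributed. It follows that $\E\,\Phi(A_l,\tilde A_l)\le\E\,\Phi(A_l,A_l)$. Moreover, $u(A_l)=A_k/\max\{1,\sqrt{\sI_l(A)}\}\le\sqrt2\,\sB_k(A)$. Hence $c_k'\le\E\,c_k(A)+\ell_k+O(1)$.

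Finally, let $\bar A_k=\min\{A_k,P_k\}$, so that $\bar A_k\le A_k\lesssim\bar A_k$. Then $\sB_k,\sC_k,\sD_k$ at $A$ are $\lesssim$ their values at $\bar A$. The vector $\bar v=\E\,v(\bar A)$ lies in $\mathcal V$, since $v(\cdot)$ is continuous on a compact set. Each primed quantity of user $k$ thus exceeds the corresponding coordinate of $\bar v$ by at most $\ell_k+O(1)$.

In each inequality of \eqref{eq:poly}, the number of terms with index $k$ on the right equals the coefficient of $R_k$. By \eqref{eq:single}, the pair $(R_1-\delta_1,R_2-\delta_2)$ therefore satisfies \eqref{eq:poly} for $\bar v$, once $\Gamma$ is large enough. If a coordinate is negative, \eqref{eq:axes} shows that the positive part lies in $\mathcal P(\bar v)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:K}}\label{app:C}
Constants may now depend on $K$, $M$, $P_0$ and the coefficients. Put $x_k=X_k/\sqrt P$, $y_k=Y_k/P^{3/2}$ and $a_k=|x_k|^2$. The channel becomes
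\[
y_k[i]=(\eta+\jmath s_k[i])x_k[i]+\delta N_k[i],\qquad s_k[i]=\sum_{w\ne k}\sum_mg_{k,w}^ma_w[i-m],
\]
with unit power constraints and unit-variance $N_k[i]$. Here $\eta=1/P\le1/P_0$ and $\delta=\sS^{-1/2}\le1$. Let $\lambda=\log(1/\delta)=\frac12\log\sS$, so that $h(\delta N_k[i])=h_0-2\lambda$. We prove the converse under average constraints and achievability under peak constraints.

\subsection{Converse}
Let $\Lambda_i$ stand for a constant times a fixed power of $1+\sum_w\big(|N_w[i]|+\sum_{|m|\le M}a_w[i-m]\big)$. The constant and the power may change from line to line. By Jensen's inequality, $\sum_i\E\log\Lambda_i\le O(n)$.

Put $\rho_i=\max\{|x_k[i]|,\delta\}$. Then $|y_k[i]|(1+|y_k[i]|^2)\le\rho_i\Lambda_i$. Lemma~\ref{lem}(i) with the guess $(0,1)$ gives
\begin{equation}\label{eq:K1}
h(y_k^n)-h(\delta N_k^n)\le2n\lambda+\sum_i\E\log\rho_i+O(n).
\end{equation}
Since $\rho_i\le\Lambda_i$, we get $R_k\le2\lambda+O(1)$.

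Now suppose that $g_{k,w}^m>0$ for some $m$, and let $m_0$ be the smallest such $m$. Let $\xi$ denote the codewords of all users other than $w$. Put $T=I(x_w^n;y_k^n|\xi)$ and $Z[i]=\lfloor a_w[i]/\delta\rfloor$. We have $h(y_k^n|x_k^n)\ge h(y_k^n|\xi)=h(\delta N_k^n)+T$. Giving $(\xi,y_k^n,Z^n)$ to receiver $w$, we obtain
\begin{align}
n(R_k-\epsilon_n)&\le h(y_k^n)-h(\delta N_k^n)-T,\label{eq:K2}\\
n(R_w-\epsilon_n)&\le T+H(Z^n|\xi,y_k^n)+\sum_i\big(h(y_w[i]\,|\,Z[i],\xi)-h_0+2\lambda\big).\label{eq:K3}
\end{align}
The value $s_w[i]$ is a function of $\xi$. The guess of $|y_w[i]|^2$ with center $(\eta^2+s_w[i]^2)\delta Z[i]$ and scale $\delta$ has error at most $\delta\Lambda_i$. By Lemma~\ref{lem}(i), the sum in \eqref{eq:K3} is at most $n\lambda+O(n)$.

To bound $H(Z^n|\xi,y_k^n)$, we use the chain rule. Suppose that $i'=i+m_0\in[1:n]$. Apart from terms determined by $\xi$, the value $s_k[i']$ involves only $a_w[i]$ and earlier values of $a_w$. The earlier values are known to within $\delta$ from $Z^{i-1}$.

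If $|x_k[i']|\ge\delta$, then $\mathrm{Im}(y_k[i']/x_k[i'])$ gives $s_k[i']$ with error at most $\delta|N_k[i']|/\rho_{i'}$. Solving for $a_w[i]/\delta$ and rounding yields an integer estimate $\hat Z$ of $Z[i]$. If $|x_k[i']|<\delta$, we take $\hat Z=0$. In both cases
\[
|Z[i]-\hat Z|\le\beta\Lambda_{i'},\qquad\beta=1+1/\rho_{i'} .
\]
The weights $(1+|z-\hat Z|/\beta)^{-2}$, $z\in\mathbb Z$, sum to at most $3\beta$. Using them as an auxiliary distribution gives
\[
H(Z[i]\,|\,Z^{i-1},\xi,y_k^n)\le\E\log\beta+\E\log\Lambda_{i'}\le-\E\log\rho_{i'}+\E\log\Lambda_{i'} .
\]
At most $M$ indices are left unmatched, here and in \eqref{eq:K1}. Each contributes at most $O(\lambda+\log n)$, because $\E\,a_w[i]$ and $\E\,a_k[i]$ are at most $n$. When we add \eqref{eq:K2} and \eqref{eq:K3}, both $T$ and the matched terms $\E\log\rho_{i'}$ cancel. Letting $n\to\infty$ gives $R_k+R_w\le3\lambda+O(1)$.

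\subsection{Achievability}
Fix $r\in\mathcal D$ and $\epsilon\in(0,1)$. Constants may now depend on $\epsilon$ as well. Put $\alpha_k=(2r_k-1)^+\in[0,1]$. Then $\alpha_k+\alpha_w\le1$ for linked users.

\emph{Alignment.} There is a finite set $\mathcal W\subset[-\frac14,\frac14]$ with $0\in\mathcal W$ and $|\mathcal W|\ge2$ whose sumsets satisfy
\begin{equation}\label{eq:sumset}
\Big|\sum_{w\ne k}\sum_mg_{k,w}^m\mathcal W\Big|\le|\mathcal W|^{1+\epsilon}\qquad\text{for all }k .
\end{equation}
To see this, let $\mathbb V_e$ be the rational span of the monomials of degree at most $e$ in the coefficients. Its dimension $q_e\ge1$ grows at most polynomially in $e$, so $q_{e+1}<(1+\epsilon)q_e$ for some $e$. Let $\mathcal W$ consist of the combinations of a basis of $\mathbb V_e$ with integer weights in $[0,N)$. It has $N^{q_e}$ elements. The sumsets in \eqref{eq:sumset} lie in $\mathbb V_{e+1}$, with coordinates of size $O(N)$ and a fixed denominator. So they have $O(N^{q_{e+1}})$ elements. Taking $N$ large and rescaling $\mathcal W$ proves the claim.

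\emph{Constellations.} Let $J=\lfloor(1-\epsilon)\lambda/\log|\mathcal W|\rfloor$ and $J_k=\lfloor\alpha_kJ\rfloor$. Draw $\theta_1,\dots,\theta_J$ uniformly from $[0,1]$ and $t_1,\dots,t_K$ uniformly from $[\frac12,\frac34]$, all independently. These parameters are known to everyone. A symbol of user $k$ consists of a word $\omega\in\mathcal W^{J_k}$ and one of $L=\lfloor\delta^{-(1-\epsilon)}\rfloor$ equally spaced phases. Its intensity is
\[
a_k=t_k+u(\omega)\in[\tfrac14,1],\qquad u(\omega)=\frac1J\sum_{\nu\le J_k}\theta_\nu\omega_\nu .
\]
Let all symbols be independent and uniform, and consider a time $i$ at least $M$ positions from the ends of the block.

Let $\mathcal S_k$ be the set of possible values of $s_k[i]$. It does not depend on $t_k$, and it lies in $[\gamma_k/4,\gamma_k]$, where $\gamma_k=\sum_{w,m}g_{k,w}^m>0$. Every interferer $w$ has $J_w\le J-J_k$. Applying \eqref{eq:sumset} to each digit gives
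\begin{equation}\label{eq:count}
|\mathcal W|^{J_k}\,|\mathcal S_k|\le|\mathcal W|^{J_k+(1+\epsilon)(J-J_k)}\le\delta^{-(1-\epsilon^2)} .
\end{equation}

\emph{Detection.} Put $\tau=\delta\lambda$. Receiver $k$ searches for a word $\omega'$ and a value $s'\in\mathcal S_k$ such that $(t_k+u(\omega'))(\eta^2+s'^2)$ is within $\tau$ of $|y_k[i]|^2$. The true pair $(\omega,s)$ passes this test with probability tending to $1$. Suppose it does. Write $u=u(\omega)$, $u'=u(\omega')$, $G=\eta^2+s^2$ and $G'=\eta^2+s'^2\ge\gamma_k^2/16$. Then $(\omega',s')$ can pass only if
\begin{equation}\label{eq:coll}
|(t_k+u)(G-G')+(u-u')G'|\le2\tau .
\end{equation}
Condition on everything except $t_k$. If $|u-u'|G'\ge4\tau$, then \eqref{eq:coll} forces $|G-G'|\ge|u-u'|G'/2$, since $t_k+u\le1$. It also confines $t_k$ to an interval of length $4\tau/|G-G'|$. In every case, therefore, \eqref{eq:coll} has conditional probability $O(\min\{1,\tau/|u-u'|\})$, uniformly in $s'$.

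For $\omega'\ne\omega$, some digit differs. So $u-u'$, as a function of the $\theta_\nu$, has a density bounded by $O(J)$ on $[-\frac12,\frac12]$. This gives $\E\min\{1,\tau/|u-u'|\}=O(J\tau\log(1/\tau))=O(\delta\lambda^3)$. By \eqref{eq:count} and the union bound, a wrong word passes with probability $O(\delta^{\epsilon^2}\lambda^3)\to0$.

If the word is correct, \eqref{eq:coll} gives $|s-s'|=O(\tau)$. Dividing $y_k[i]$ by $(\eta+\jmath s')\sqrt{a_k}$ then recovers the phase to within $O(\tau)$, with probability tending to $1$. This identifies the phase, since $\tau L\to0$.

Hence, for each $\delta$, we can fix the $\theta_\nu$ and $t_k$ so that all $K$ symbol error probabilities tend to $0$ as $\delta\to0$. By Fano's inequality, the mutual information $I_k$ between the symbol of user $k$ and $y_k[i]$ satisfies
\[
I_k\ge(1-o(1))(J_k\log|\mathcal W|+\log L)-1\ge\big((1-\epsilon)r_k-o(1)\big)\log\sS .
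\]

\emph{Coding.} Draw all codebooks independently from these symbols, and add $M$ random dummy symbols at each end of the block. Receiver $k$ compares the sum of the single-letter information densities with the threshold $n(I_k-\epsilon)$. For the transmitted codeword the summands are stationary and $2M$-dependent with mean $I_k$, so the law of large numbers applies. Any other codeword is independent of the output, and by Markov's inequality it passes with probability at most $2^{-n(I_k-\epsilon)}$. Thus all rates $R_k<I_k-\epsilon$ are simultaneously achievable. Since $\epsilon$ is arbitrary, the normalized capacity region converges to $\mathcal D$.

If all pairs are linked, summing the pairwise bounds gives $\sum_kr_k\le3K/4$, with equality at $r_1=\dots=r_K=\frac34$.\hfill$\square$

\end{document}
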